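# Departure-based asymptotic stochastic order for random walks: rigidity and universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Nanda call one random process asymptotically smaller than another if the Wasserstein measure of departure from the usual stochastic order between their marginals tends to zero. We study this order for random walks. If the steps have a finite exponential moment and at least one of them is lattice or satisfies Cramér's condition, the order holds exactly when the means are strictly ordered or the laws coincide. When both steps satisfy Cramér's condition, we find the limit of the measure under a moment assumption of optimal order. For such steps we also characterize the order when the tails are of power type with unequal tail constants. Without the lattice or Cramér assumption, the mean no longer decides even for bounded steps. Among mean-zero steps with values in $[-1,1]$, the order contains a copy of every partial order of cardinality at most $\aleph_1$.

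## 1. Introduction

A random variable $U$ is smaller than $V$ in the *usual stochastic order* when their quantile functions satisfy $Q_U\le Q_V$ on $(0,1)$. Quantile functions often cross, and it is then useful to measure how badly the order fails. Leshno and Levy (2002) used the share of the $L_1$ distance that lies on the wrong side; see Müller and Wiesel (2026) for recent developments. The quadratic analogue, due to del Barrio et al. (2018), is
$$
\varepsilon(U,V)=\frac{\int_0^1 (Q_U-Q_V)_+^2\,du}{\int_0^1 (Q_U-Q_V)^2\,du},
$$
with $0/0=0$. Ghosh and Nanda (2021) write $U_n\le_{\text{d-ast}}V_n$ if $\varepsilon(U_n,V_n)\to0$, and call this the *departure-based asymptotic stochastic order*. They give sufficient conditions for processes whose marginals are distortions of fixed baseline distributions, such as order statistics and record values.

Random walks are not of that form. Let $S_n$ and $T_n$ be sums of $n$ independent copies of square-integrable steps $X$ and $Y$, and put $\varepsilon_n=\varepsilon(S_n,T_n)$. It is easy to see that $\varepsilon_n\to0$ if $EX<EY$. The real question is whether the order sees anything beyond the mean: *can one fair game dominate another in the long run?*

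For the exact stochastic order between $S_n$ and $T_n$, studied by Aubrun and Nechita (2009) and Mu et al. (2021), this is impossible. It is also impossible for the Leshno–Levy measure, which equals $1/2$ for distinct laws with the same mean. The quadratic measure behaves differently, as the following special case of Theorem 4.3 shows.

**Proposition 1.1.** *Let $P(Y>x)=x^{-\alpha}$ for $x\ge1$, where $\alpha>2$, and let $X$ be normal with the same mean and variance. Then $\varepsilon_n\to0$ if $\alpha<4$, while $\varepsilon_n\to0.1987\ldots$ if $\alpha\ge4$.*

We prove three main results.

1. **Rigidity** (Theorem 3.4). Suppose both steps have a finite exponential moment, and one of them is lattice or satisfies Cramér's condition. Then $S_n\le_{\text{d-ast}}T_n$ if and only if $EX<EY$ or the steps have the same law.

2. **Power tails** (Theorem 4.3). Suppose both steps satisfy Cramér's condition, have equal means, and have power tails of index $\alpha>2$ with unequal tail constants. Then the order holds if and only if both tails favour $Y$ and the moments of orders up to $1+\alpha/2$ agree.

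3. **Universality** (Theorem 5.1). A bounded fair game can dominate another. In fact, inclusion of subsets of $\mathbb N$ modulo finite sets embeds in the order on bounded mean-zero steps. Consequently no sequence of real-valued statistics can serve as a tie-breaking rule for the mean (Corollary 6.1).

The closest earlier work concerns the Wasserstein distance in the central limit theorem. Rio (2009, 2011) found its order and asymptotic constant, and Bobkov (2018) connected it with Edgeworth expansions. Our Lemma 3.1 follows Bobkov's approach. The boundary between the Gaussian zone and the zone of one large jump, used in Section 4, is classical (Nagaev, 1979). Dolgopyat and Fernando (2023) showed, for generic finitely supported steps, that the failure of the Edgeworth expansion is governed by frequencies where the characteristic function is close to one in modulus. Our Lemma 3.3 controls such frequencies for an arbitrary law, by a level-set argument in the spirit of Halász (1977). We know of no earlier treatment of the departure-based order for sums.

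We use the following notation. The variable $Z$ is standard normal, with cdf $\Phi$ and density $\varphi$, and $H_j$ is the monic Hermite polynomial of degree $j$. We write $\mathcal M_U(w)=Ee^{wU}$ and $\widehat U(\xi)=\mathcal M_U(i\xi)$. *Cramér's condition* is $\limsup_{|\xi|\to\infty}|\widehat U(\xi)|<1$; it holds whenever $U$ has a density. A variable is *lattice* if it takes values in some set $x_0+h\mathbb Z$. The least order at which the moments of $X$ and $Y$ differ is denoted by $k$. If the means agree and the variances agree and are positive, we *standardize* both steps to mean $0$ and variance $1$; this does not change $\varepsilon_n$. Positive constants $c,C$ may change from line to line.

Section 2 collects basic properties of the order. Sections 3, 4 and 5 prove the three main results, and Section 6 gives applications. Four lemmas are proved in the appendix.

## 2. Departure-based asymptotic stochastic order

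Put $W_p(U,V)=\|Q_U-Q_V\|_p$ and $D(U,V)=\|(Q_U-Q_V)_+\|_2$, so that $\varepsilon=D^2/W_2^2$. We use the same notation for laws.

The quantile coupling minimizes the mean of every convex function of $U-V$. Thus $D$ and $W_2$ are the minima of $\|(U-V)_+\|_2$ and $\|U-V\|_2$ over all couplings. Both are therefore subadditive over sums of independent terms, and their squares are convex under mixtures with common weights.

If $EU=EV$, the positive and negative parts of $Q_U-Q_V$ each have integral $W_1/2$. For distinct laws this gives
$$
\min(\varepsilon,1-\varepsilon)\ge \frac{W_1^2}{4W_2^2}. \tag{2.1}
$$
Also, for every $\xi\neq0$,
$$
W_1(U,V)\ge |\widehat U(\xi)-\widehat V(\xi)|/|\xi|. \tag{2.2}
$$

Ghosh and Nanda prove transitivity under two growth conditions. These can be dropped.

**Proposition 2.1.** *The relation $\le_{\text{d-ast}}$ is transitive on square-integrable processes. It induces a partial order on square-integrable step laws.*

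*Proof.* Suppose $\|f_+\|_2\le\eta\|f\|_2$ and $\|g_+\|_2\le\eta\|g\|_2$, and let $m=\max(\|f\|_2,\|g\|_2)$. Then $\|(f+g)_+\|_2\le2\eta m$, and
$$\|f+g\|_2\ge\|f_-+g_-\|_2-2\eta m\ge(1-3\eta)m.$$
Applied to differences of quantile functions, this gives transitivity. If two walks are ordered both ways, then $\widehat X^n=\widehat Y^n$ for all large $n$, so $\widehat X=\widehat Y$. ∎

**Proposition 2.2.** *If $EX<EY$, then $\varepsilon_n\to0$. If $EX>EY$, then $\varepsilon_n\to1$. If $k=2$, then $\varepsilon_n\to1/2$.*

*Proof.* The central limit theorem and convergence of second moments give $Q_{S_n}=nEX+\sqrt{n\operatorname{Var}X}\,\Phi^{-1}+o(\sqrt n)$ in $L_2$. The same holds for $T_n$. ∎

The next lemma converts estimates for cdfs into estimates for $W_2$. Part (a) is known as Ebralidze's inequality.

**Lemma 2.3.** *Let $U,V$ have cdfs $F,G$.*

*(a) We have $W_2^2\le4\int|x|\,|F-G|\,dx$.*

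*(b) If $0\le d\le b$ and $F(x-d)\le G(x)\le F(x+d)$ for $|x|\le b$, then*
$$W_2^2\le dW_1+2\int_{|x|\ge b-d}|x|\,|F-G|\,dx.$$

Finally, let $w=t+i\xi$, and suppose $\mathcal M_U,\mathcal M_V$ are finite on an open interval containing $0$ and $t$. If $F,G$ are continuous, Fourier inversion of $e^{tx}(F-G)$ gives
$$
|F(x)-G(x)|\le Ce^{-tx}\int\frac{|\mathcal M_U(w)-\mathcal M_V(w)|}{|w|}\,d\xi. \tag{2.3}
$$
For integer-valued variables and $|t|\le1$, the same bound holds with the integral taken over $[-\pi,\pi]$. If $U'$ is an independent copy of $U$, then
$$
|\mathcal M_U(w)|^2=\mathcal M_U(t)^2-E\big[e^{t(U+U')}(1-\cos\xi(U-U'))\big]. \tag{2.4}
$$

## 3. Departure-based asymptotic stochastic ordering of light-tailed walks

We use two classical expansions (Petrov, 1975, Chapters VI and VII). Let $X$ be standardized, with $E|X|^s<\infty$ for an integer $s\ge3$. Its Edgeworth approximant is
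$$E_n=\Phi+\varphi\sum_{j=1}^{s-2}n^{-j/2}q_j,$$
where the polynomial $q_j$ depends only on the cumulants $\kappa_3,\dots,\kappa_{j+2}$. Put $z=x/\sqrt n$. Under Cramér's condition, uniformly in $x$,
$$
(1+|z|)^s\,|P(S_n\le x)-E_n(z)|=o(n^{-(s-2)/2}). \tag{3.1}
$$
If $X$ is lattice with maximal span $h$, then uniformly over the lattice of $S_n$,
$$
(1+|z|)^s\,\big|h^{-1}\sqrt n\,P(S_n=x)-E_n'(z)\big|=o(n^{-(s-2)/2}). \tag{3.2}
$$

Formal inversion of $E_n$ gives the Cornish–Fisher expansion $p_n(z)=z+\sum_{j=1}^{s-2}n^{-j/2}P_j(z)$ (Hall, 1992, Section 2.5). Here $P_j$ equals $\kappa_{j+2}H_{j+1}/(j+2)!$ plus a polynomial that depends only on lower cumulants.

**Lemma 3.1.** *Under the assumptions of (3.1), for large $n$ there is an increasing function $\pi_n$ with*
$$W_2^2\big(S_n/\sqrt n,\pi_n(Z)\big)=o(n^{-(s-2)/2}).$$
*Moreover, $\pi_n(z)-z$ has Lipschitz constant $O(n^{-1/3})$, and $\|\pi_n(Z)-p_n(Z)\|_2$ decays faster than every power of $n$.*

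For $k\ge2$ define
$$\vartheta_k=\frac{E\big[(H_{k-1}(Z))_-^2\big]}{(k-1)!}\in(0,1).$$
Thus $\vartheta_k=1/2$ for even $k$, and $\vartheta_3=2\Phi(1)-1-2\varphi(1)=0.1987\ldots$

**Theorem 3.2.** *Let $X,Y$ satisfy Cramér's condition. Suppose their moments first differ at order $k\ge3$, and both have finite moments of order $2k-2$. Then $\varepsilon_n\to\vartheta_k$ if $EX^k<EY^k$, and $\varepsilon_n\to1-\vartheta_k$ otherwise.*

*Proof.* Standardize, and apply Lemma 3.1 with $s=2k-2$. The polynomials $P_j$ of the two steps agree for $j<k-2$. Hence, in $L_2(0,1)$,
$$
n^{(k-3)/2}(Q_{T_n}-Q_{S_n})\longrightarrow\frac{EY^k-EX^k}{k!}\,H_{k-1}\circ\Phi^{-1}.\qquad∎
$$

If only $X$ satisfies Cramér's condition, the arithmetic of $Y$ may overwhelm the Hermite term. The following lemma shows that a single frequency controls this effect, at the price of multiplying time by a constant.

**Lemma 3.3.** *Let $g=1-|\widehat Y|^2$, and suppose $g(\xi)\ge\xi^2/2$ for $|\xi|\le\delta$. If $e^{-ng(\xi)}\le h|\xi|$ for all $|\xi|\ge\delta$, then*
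$$\int_{|\xi|\ge\delta}e^{-9ng(\xi)}\,\xi^{-2}\,d\xi\le Ch^2/\sqrt n,$$
*where $C$ is absolute.*

*Proof.* Since $2g(\xi)=E|1-e^{i\xi(Y-Y')}|^2$, the even function $\sqrt g$ is subadditive. For $m\in\mathbb N$ put
$$A_m=\{\xi:|\xi|\ge\delta,\ ng(\xi)\le m\},\qquad B=e^{-4m}/h.$$
By hypothesis $A_m$ avoids $(-B,B)$.

If $\xi,\xi'\in A_m$, then $ng(\xi-\xi')\le4m$. So either $|\xi-\xi'|\le\sqrt{8m/n}$ or $|\xi-\xi'|\ge B$. Each half-open interval of length $B$ therefore meets $A_m$ in measure at most $\sqrt{8m/n}$, and
$$\int_{A_m}\xi^{-2}\,d\xi\le2\sqrt{8m/n}\sum_{l\ge1}(lB)^{-2}\le C\sqrt{m/n}\,e^{8m}h^2 .$$
Multiply by $e^{-9(m-1)}$ and sum over $m$. ∎

**Theorem 3.4.** *Suppose $Ee^{c|X|}+Ee^{c|Y|}<\infty$ for some $c>0$, and at least one of $X,Y$ is lattice or satisfies Cramér's condition. Then $S_n\le_{\text{d-ast}}T_n$ if and only if $EX<EY$ or $X$ and $Y$ have the same law.*

*Proof.* The laws are determined by their moments. By Proposition 2.2, it suffices to show that
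$$\limsup_n\ \min(\varepsilon_n,1-\varepsilon_n)>0 \tag{3.3}$$
for standardized steps with $3\le k<\infty$. This claim is symmetric, so we may assume that the hypothesis holds for $X$. Taking $\xi=n^{-1/2}$ in (2.2) and expanding the logarithms of the characteristic functions gives, for large $n$,
$$W_1(S_n,T_n)\ge cn^{-(k-3)/2}. \tag{3.4}$$

**Case 1: $X$ is lattice.** Rio (2009) proved that $W_2(S_n,\sqrt nZ)=O(1)$ for every standardized step with a finite fourth moment. Hence $W_2(S_n,T_n)=O(1)$, and (2.1) gives (3.3) unless $W_1(S_n,T_n)\to0$.

Assume that $W_1(S_n,T_n)\to0$. Then $k\ge4$ by (3.4). By (2.2), $\widehat X(\xi)=\widehat Y(\xi)$ whenever either has modulus one. So the steps lie on the same lattice and have the same maximal span $h$.

Let $F,G$ be the cdfs of $S_n,T_n$. Summing (3.2), with $s=2k+2$, over the tail beyond $x$ gives
$$|F(x)-G(x)|\le Cn^{-(k-2)/2}(1+|z|)^Ce^{-z^2/2}+Cn^{-k}(1+|z|)^{-3}.$$
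Put $b=(\tfrac32n\log n)^{1/2}$. By (3.2), lattice points with $|x|\le b+h$ carry $F$-mass at least $cn^{-1/2}e^{-z^2/2}$, which is of larger order than the last bound. Lemma 2.3(b), with $d=h$, now yields
$$W_2^2\le hW_1+O\big(n^{-(k-3)/2-1/4}\log^Cn\big)=(h+o(1))W_1 .$$
Every nonzero value of $|Q_{S_n}-Q_{T_n}|$ is at least $h$. So both $D^2(S_n,T_n)$ and $D^2(T_n,S_n)$ are at least $hW_1/2$, and $\varepsilon_n\to1/2$.

**Case 2: $X$ satisfies Cramér's condition.** Let $g_X=1-|\widehat X|^2$ and $g_Y=1-|\widehat Y|^2$. Fix $\delta>0$ so that both are at least $\xi^2/2$ on $[-\delta,\delta]$. Outside this interval $g_X\ge c$. Define the bounded sequence
$$h_n=\max\Big\{n^{-(k-3)/2},\ \sup_{|\xi|\ge\delta}\frac{e^{-ng_Y(\xi)}}{|\xi|}\Big\}.$$
We claim that, for large $n$,
$$W_1(S_n,T_n)\ge ch_n,\qquad W_2(S_{36n},T_{36n})\le Ch_n. \tag{3.5}$$
Since $h_n\ge n^{-(k-3)/2}$, we have $h_{36n}\ge36^{-k}h_n$ for infinitely many $n$. Thus (3.5) and (2.1) imply (3.3).

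For the first bound, note that $|\widehat Y|^n\ge e^{-ng_Y}$ where $g_Y\le1/2$. Elsewhere $e^{-ng_Y}$ is exponentially small, and so is $|\widehat X|^n$ on $|\xi|\ge\delta$. The bound follows from (2.2) and (3.4).

For the second bound, put $N=36n$ and $h=h_n$. Let $\zeta$ be an independent uniform variable on $[-1,1]$, and let $F,G$ be the cdfs of $S_N+h\zeta$ and $T_N+h\zeta$. This smoothing changes $W_2$ by at most $2h$.

Let $|t|\le N^{-1/3}$. Restricting the expectation in (2.4) to $|Y|,|Y'|\le N^{1/4}$ gives
$$|\mathcal M_Y(w)|^2\le\mathcal M_Y(t)^2\big(1-\tfrac12g_Y(\xi)+o(1/N)\big).$$
Since $\log\mathcal M_Y(t)=t^2/2+O(|t|^3)$, it follows that
$$|\mathcal M_Y(w)|^N\le C\exp\big(Nt^2/2-9ng_Y(\xi)\big).$$
The corresponding bound holds for $X$. Also $|\mathcal M_{h\zeta}(w)|\le C\min(1,(h|\xi|)^{-1})$.

Use (2.3) with $t=x/N$, and put $z=x/\sqrt N$. On $|\xi|\ge\delta$, Lemma 3.3 bounds the contribution of $Y$ by $ChN^{-1/2}e^{-z^2/2}$. That of $X$ is smaller. On $|\xi|\le\delta$ we have $|\mathcal M_X(w)-\mathcal M_Y(w)|\le C|w|^k$, so the contribution is at most
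$$Ce^{-z^2/2}\int N|w|^{k-1}e^{-cN\xi^2}d\xi\le CN^{1-k/2}(1+|z|)^{k-1}e^{-z^2/2}.$$
Altogether, for $|z|\le N^{1/6}$,
$$|F(x)-G(x)|\le ChN^{-1/2}(1+|z|)^{k-1}e^{-z^2/2}. \tag{3.6}$$

Fix a large $A$. Apply (3.1) with $s$ large, and recall that $h\ge n^{-(k-3)/2}$. This shows that the density $P(|S_N-x|\le h)/2h$ of $F$ is at least $cN^{-1/2}e^{-z^2/2}$ for $|z|\le2A\sqrt{\log N}$. Comparing with (3.6),
$$|F^{-1}(u)-G^{-1}(u)|\le Ch\big(1+|G^{-1}(u)|/\sqrt N\big)^{k-1}$$
whenever $|G^{-1}(u)|\le A\sqrt{N\log N}$. These $u$ contribute at most $Ch^2$ to $W_2^2$.

The remaining $u$ have measure at most $CN^{-A^2/2}$, by Chernoff's bound. By the Cauchy–Schwarz inequality they contribute at most $CN^{1-A^2/4}\le Ch^2$. This proves (3.5). ∎

## 4. Departure-based asymptotic stochastic ordering of walks with power tails

The first lemma shows that jumps smaller than $\sqrt n$ contribute a power of $n$ less than $n^{2-\alpha/2}$ to $W_2^2$. Its lattice case is needed in Section 5.

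**Lemma 4.1.** *Let $\alpha>2$. Let $\mu$ and $\lambda$ be laws with bounded support, with $\mu$ centered. Let $\nu$ be a law on $[-\sqrt n,\sqrt n]$ such that $\nu(|y|>x)\le C_0x^{-\alpha}$ for $x>0$ and*
$$\Big|\int y^j\,d(\nu-\mu)\Big|\le C_0n^{(j-\alpha)/2}\quad\text{for integers }1\le j<\alpha.$$
*Suppose $\mu\ge c_0\lambda$ and $\nu\ge c_0\lambda$ as measures, with $c_0>0$. Suppose also that either $\lambda$ satisfies Cramér's condition, or all three laws live on $\mathbb Z$ and $\lambda$ has maximal span one. Then*
$$W_2^2(\mu^{*n},\nu^{*n})\le Cn^{2-\alpha/2-\gamma},$$
*where $C,\gamma>0$ depend only on $\alpha,\mu,\lambda,c_0,C_0$.*

We say that $X$ has *tail constants* $c_X^\pm\in[0,\infty)$ of index $\alpha$ if $x^\alpha P(\pm X>x)\to c_X^\pm$ as $x\to\infty$. Light-tailed steps are included, with both constants zero. Put
$$\rho_n=n^{1-\alpha/2},\quad z_n=\sqrt{2\log(1/\rho_n)},\quad r_n=\rho_nz_n^{-\alpha},\quad\tau_n=z_n^2r_n,$$
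and
$$J_c(v)=\big((c/v)^{1/\alpha}-1\big)_+\quad(v>0).$$
Since $\alpha>2$, we have $J_c\in L_2(0,\infty)$.

**Proposition 4.2.** *Let $X$ be standardized, satisfy Cramér's condition, and have tail constants $c^\pm$ of index $\alpha>2$. Then in $L_2(0,1)$, with $z=\Phi^{-1}(u)$,*
$$\frac{Q_{S_n}(u)}{\sqrt n}=z+\sum_{1\le j\le\alpha/2-1}\frac{P_j(z)}{n^{j/2}}+z_nJ_{c^+}\Big(\frac{1-u}{r_n}\Big)-z_nJ_{c^-}\Big(\frac u{r_n}\Big)+o(\sqrt{\tau_n}).$$

*Proof.* **Step 1: a bounded substitute.** For large $L_0$, the law $\lambda$ of $X$ given $|X|\le L_0$ satisfies Cramér's condition. In particular it has infinite support. So there is a polynomial $q_L$ of degree less than $\alpha$ such that
$$\mu(dx)=P(X\in dx,\ |X|\le L)+q_L(x)\lambda(dx)$$
has the same moments as $X$ of all integer orders $0\le j<\alpha$. The coefficients of $q_L$ tend to zero as $L\to\infty$. Fix $L$ so large that $\mu$ is a probability measure dominating a positive multiple of $\lambda$. Let $\pi_n$ be given by Lemma 3.1 for $\mu$, with $s>\alpha$.

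**Step 2: reduction to one jump.** Let $p=P(|X|>\sqrt n)$. Write $X_i=X_i^\circ+I_i(X_i^*-X_i^\circ)$, where all variables on the right are independent. Here $I_i$ is Bernoulli$(p)$, and $X_i^\circ$ and $X_i^*$ have the laws of $X$ given $|X|\le\sqrt n$ and given $|X|>\sqrt n$. (If $p=0$, put $X_i^*=0$.) Both $np$ and $pE(X_1^*)^2$ are $O(\rho_n)$.

By Lemmas 4.1 and 3.1, replacing $n^{-1/2}\sum X_i^\circ$ by $\pi_n(Z)$ costs $o(\tau_n)$ in $W_2^2$. Dropping $n^{-1/2}\sum I_iX_i^\circ$ costs $O(\rho_n/n)$.

Next, couple $\sum I_i$ with a Bernoulli$(np)$ variable $I$ so that $E(\sum I_i-I)^2\le2(np)^2$. Replacing $n^{-1/2}\sum I_iX_i^*$ by $B=IX_1^*/\sqrt n$ then costs $O(\rho_n^2)$. Finally, $|\pi_n(Z+B)-\pi_n(Z)-B|\le Cn^{-1/3}|B|$. Hence, with $B$ independent of $Z$,
$$W_2^2\big(S_n/\sqrt n,\ \pi_n(Z+B)\big)=o(\tau_n).$$

The quantile function of $\pi_n(Z+B)$ is
$$\pi_n(Q_Z)+(1+o(1))(Q_{Z+B}-Q_Z).$$
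Terms of $p_n$ with $j>\alpha/2-1$ are $o(\sqrt{\tau_n})$, and the others are the same for $\mu$ as for $X$. It remains to identify $Q_{Z+B}-Q_Z$ with the two jump terms.

**Step 3: the quantiles of $Z+B$.** By symmetry we treat upper quantiles. Put $\bar G(y)=P(Z+B>y)$ and $\bar\Phi=1-\Phi$. For $u\le1/2$ let $y(u)=\bar G^{-1}(u)$ and $y_0(u)=\bar\Phi^{-1}(u)$.

Everywhere $|\bar G-\bar\Phi|\le C\rho_n$. Splitting according to whether $|Z|\le\sqrt y$, we get, uniformly for $y\ge z_n/2$,
$$\bar G(y)=(1-np)\bar\Phi(y)+(c^++o(1))\rho_ny^{-\alpha}. \tag{4.1}$$
In particular $|\bar G-\bar\Phi|\le Cr_n$ there.

Since $|y_0'(u)|\le C/u$ on $(0,3/4]$, a bound $|\bar\Phi(y(u))-u|\le\eta\le u/2$ implies $|y(u)-y_0(u)|\le C\eta/u$. Use this with $\eta=C\rho_n$ when $u\ge\rho_nz_n^\alpha$. Use it with $\eta=Cr_n$ when $Ar_n\le u\le\rho_nz_n^\alpha$, where $A>c^+$ is a large constant; in this range $y(u)\ge z_n/2$. We obtain
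$$\int_{Ar_n}^{1/2}(y-y_0)^2\,du\le Cr_n=o(\tau_n).$$

By (4.1), $\bar G(tz_n)/r_n$ tends to $\infty$ for $t<1$ and to $c^+t^{-\alpha}$ for $t>1$. It is at most $Ct^{-\alpha}$ for $t\ge2$. Thus, for $0<v\le A$,
$$y(vr_n)/z_n\to1+J_{c^+}(v),\qquad y_0(vr_n)/z_n\to1,$$
and both ratios lie in $[0,Cv^{-1/\alpha}]$. Dominated convergence completes the proof. ∎

**Theorem 4.3.** *Let $X,Y$ satisfy Cramér's condition and have tail constants of index $\alpha>2$, with $(c_X^+,c_X^-)\ne(c_Y^+,c_Y^-)$. Then $S_n\le_{\text{d-ast}}T_n$ if and only if either $EX<EY$, or*
$$EX^j=EY^j\ \text{ for all integers }1\le j\le1+\alpha/2,\qquad c_X^+\le c_Y^+,\qquad c_X^-\ge c_Y^-.$$

*If the moments first differ at an order $k\in[2,1+\alpha/2]$, the limit of $\varepsilon_n$ is the one given in Theorem 3.2. If all moments up to order $1+\alpha/2$ agree, then*
$$\varepsilon_n\to\frac{d^+\,1\{c_X^+>c_Y^+\}+d^-\,1\{c_X^-<c_Y^-\}}{d^++d^-},\qquad d^\pm=\int_0^\infty\big(J_{c_X^\pm}-J_{c_Y^\pm}\big)^2dv.$$

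*Proof.* By Proposition 2.2 we may assume that both steps are standardized. Subtract the two expansions of Proposition 4.2.

If $3\le k\le1+\alpha/2$, then $\tau_n=o(n^{-(k-2)})$. The term containing $H_{k-1}$ dominates, and the limit lies in $(0,1)$.

Otherwise the polynomial terms cancel. The two jump terms have disjoint supports for large $n$, and squared norms $\tau_nd^\pm$. Each has a constant sign, because $J_c$ increases with $c$. Finally, $d^\pm>0$ exactly when $c_X^\pm\ne c_Y^\pm$. ∎

**Remark 4.4.** The moment order $2k-2$ in Theorem 3.2 cannot be lowered. Given $k<\alpha<2k-2$, let $Y$ be Pareto with index $\alpha$. Step 1 above, with the $k$th moment slightly perturbed, gives a bounded $X$ that satisfies Cramér's condition and whose moments first differ from those of $Y$ at order $k$. Theorem 4.3 gives $\varepsilon_n\to0$.

## 5. Departure-based asymptotic stochastic ordering of bounded fair walks

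In Section 4, dominance comes from jumps that the Gaussian part of the walk has not yet absorbed. A bounded step runs out of such jumps. However, a lattice walk leaves the space between its lattice points empty. The mechanism can be restarted there, on a finer lattice and with a slower clock. Repeating this gives the following result.

**Theorem 5.1.** *Let $K\in\mathbb N$. There are steps $X_A$, indexed by the sets $A\subseteq\mathbb N$, which take dyadic rational values in $[-1,1]$, have mean zero, and share their first $K$ moments. Whenever $A\triangle B$ is infinite, their walks satisfy*
$$S_n^A\le_{\text{d-ast}}S_n^B\iff A\setminus B\text{ is finite}.$$

We may assume $K\ge43$. Put $\alpha=K+1$ and $a=\alpha/2-2\ge20$. Let $\mu$ be uniform on $\{-K,\dots,K\}$, and let $l_0,\dots,l_K$ be the Lagrange polynomials for the nodes $0,\dots,K$. For integers $L>K$ define
$$\nu_L=\mu+\eta\sum_{x=K+1}^Lx^{-\alpha-1}\Big(\delta_x-\sum_{i=0}^Kl_i(x)\delta_i\Big).$$
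Since $\alpha>K$, we can fix $\eta>0$ so small that $\nu_L\ge\mu/2$ for every $L$. Then $\nu_L$ is a law with the same first $K$ moments as $\mu$. For $0\le r\le m$, let $U_{m,r}$ have law $\mu^{*(m-r)}*\nu_L^{*r}$.

**Lemma 5.2.** *There is $\gamma\in(0,1]$ such that the following hold, with constants independent of $L,m,r,x$.*

*(a) For $r\ge1$, we have $D^2(\mu^{*r},\nu_L^{*r})\le Cr^{-a-\gamma}$ and $W_2^2(\mu^{*r},\nu_L^{*r})\le Cr^{-a}$.*

*(b) For $x>0$ and $p>\alpha$, we have $E(|U_{m,r}|-x)_+^2\le C_p(rx^{2-\alpha}+m^{p/2}x^{2-p})$.*

*(c) If $m\ge1$ and $C\sqrt m\le x\le L/6$, then $P(U_{m,r}\ge4x)\ge crx^{-\alpha}$.*

*Proof of Theorem 5.1.* **Step 1: construction.** Fix a large $j_0$. For $j\ge j_0$ put
$$M_j=2^{j^2},\qquad L_j=M_j^2,\qquad h_j=h_{j-1}M_j^{-5},\qquad t_{j+1}=M_jt_j,$$
starting from $h_{j_0-1}=t_{j_0}=1$. For $A\subseteq\mathbb N$ let
$$f_A(j)=(j+1)1_A(j)+|A\cap[1,j]|,\qquad R_j^A=\big\lfloor M_j\,j^{\,f_A(j)-2j-1}\big\rfloor .$$
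Uniformly in $A$, we have $M_j^{1-o(1)}\le R_j^A\le M_j$. If $f_A(j)<f_B(j)$, then $R_j^B\ge jR_j^A$.

Define
$$X_A=\sum_{j\ge j_0}h_jI_jU_j^A .$$
All variables on the right are independent, $I_j$ is Bernoulli$(1/t_j)$, and $U_j^A$ is a copy of $U_{M_j,R_j^A}$ with $L=L_j$.

Since $|U_j^A|\le M_j^3$, we have $|X_A|\le1$. Almost surely only finitely many $I_j$ are nonzero, so $X_A$ is a dyadic rational. Its mean is zero, and its first $K$ moments do not depend on $A$.

Write $S_n^A=\sum_jh_jS_n^{A,j}$ accordingly. Let $b$ be the number of the first $n$ steps in which $I_j=1$. It is binomial with mean $\ell=n/t_j$, and given $b$ the variable $S_n^{A,j}$ is a copy of $U_{bM_j,\,bR_j^A}$. The size of stage $j$ at time $n$ is measured by
$$w_j(n)=h_j^2M_j^{-a}\min(\ell,\ell^{-a}).$$

**Step 2: upper bounds.** Chernoff's bound gives $E[b^{-a};b\ge1]\le C\min(\ell,\ell^{-a})$. Condition on $b$, discard the summands common to the two walks, and apply Lemma 5.2(a) with $r=b|R_j^B-R_j^A|$. The difference $|R_j^B-R_j^A|$ is either zero or $M_j^{1-o(1)}$. So if $j_0$ is large, then for all $n$ and $j\ge j_0$,
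$$h_j^2W_2^2(S_n^{A,j},S_n^{B,j})\le M_jw_j(n), \tag{5.1}$$
$$h_j^2D^2(S_n^{A,j},S_n^{B,j})\le M_j^{-3\gamma/4}w_j(n)\quad\text{if }f_A(j)<f_B(j). \tag{5.2}$$

If $n\ge t_j$, then $w_{j-1}(n)/w_j(n)=M_j^{10-a+o(1)}\le M_j^{-9}$. If $n\le t_j$, then $w_{j+1}(n)/w_j(n)\le M_{j+1}^{-9}$. Therefore
$$
\begin{aligned}
\sum_{i<j}\sqrt{M_iw_i(n)}&\le2M_j^{-4}\sqrt{w_j(n)}\quad(n\ge t_j),\\
\sum_{i>j}\sqrt{M_iw_i(n)}&\le2M_j^{-4}\sqrt{w_j(n)}\quad(n\le t_j).
\end{aligned}\tag{5.3}
$$

**Step 3: a lower bound.** We show that the other stages cannot hide stage $j$. Precisely, for large $j$,
$$W_2^2(S_n^A,S_n^B)\ge M_j^{-\gamma/2}w_j(n)\quad\text{if }f_A(j)\ne f_B(j)\text{ and }t_{j-1}\le n\le t_{j+1}. \tag{5.4}$$

Write $M=M_j$, so that $1/M\le\ell\le M$. Put
$$\bar\ell=\max(1,\ell),\qquad m=M\bar\ell,\qquad\beta=\frac{\gamma}{8\alpha},\qquad x=m^{1/2+\beta},$$
and consider the 1-Lipschitz function
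$$\psi(y)=\big(\operatorname{dist}(y,M^5\mathbb Z)-2x\big)_+ .$$
The stages $i<j$ contribute a multiple of $M^5$ to $S_n^A/h_j$. Hence
$$\psi(S_n^A/h_j)=\psi(S_n^{A,j}+V),\qquad V=h_j^{-1}\sum_{i>j}h_iS_n^{A,i}.$$
For $i>j$ we have $n/t_i\le1$, so $\|S_n^{A,i}\|_p\le C_pM_i^3$. Thus $\|V\|_p\le C_p$ for every $p\ge1$.

Take $p=(\alpha+1)/\beta$. We have
$$\psi(S_n^{A,j}+V)\le(|S_n^{A,j}|-x)_++(|V|-x)_+,$$
and $Eb^{p/2}\le C\bar\ell^{\,p/2}$. Lemma 5.2(b) gives
$$E\psi(S_n^A/h_j)^2\le C\big(\ell R_j^Ax^{2-\alpha}+x^2m^{-p\beta}\big)\le C\ell R_j^Ax^{2-\alpha},$$
where the last step uses $x\le m$ and $\ell\ge1/m$.

Conversely, suppose that $b\le4\bar\ell$, $S_n^{A,j}\ge4x$ and $|V|\le x$. Then $S_n^{A,j}+V\in[3x,4M^4+x]$, and $\psi\ge x$ on this interval. Markov's inequality for the size-biased binomial law gives $E[b;b\le4\bar\ell]\ge\ell/2$. By Lemma 5.2(c) and the independence of $V$,
$$E\psi(S_n^A/h_j)^2\ge c\,\ell R_j^Ax^{2-\alpha}.$$

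Both bounds also hold for $B$, and $R_j^A,R_j^B$ differ by a factor of at least $j$. Since $\psi$ is 1-Lipschitz, for large $j$,
$$W_2^2(S_n^A,S_n^B)\ge h_j^2\big(\|\psi(S_n^A/h_j)\|_2-\|\psi(S_n^B/h_j)\|_2\big)^2\ge h_j^2\,\ell M^{1-o(1)}x^{2-\alpha}.$$
Now $h_j^2\ell Mm^{1-\alpha/2}=w_j(n)$ and $m^{-(\alpha-2)\beta}\ge M^{-\gamma/4}$. This proves (5.4).

**Step 4: conclusion.** Suppose $A\setminus B$ is finite and $B\setminus A$ is infinite. Then $f_A(j)<f_B(j)$ for all large $j$. Let $t_j\le n\le t_{j+1}$. Use (5.2) for stages $j$ and $j+1$, and (5.1) with (5.3) for all others. By subadditivity and (5.4),
$$D(S_n^A,S_n^B)\le C\sum_{i=j}^{j+1}M_i^{-3\gamma/8}\sqrt{w_i(n)}\le CM_j^{-\gamma/8}\,W_2(S_n^A,S_n^B).$$
Thus $S_n^A\le_{\text{d-ast}}S_n^B$.

Suppose instead that $A\setminus B$ is infinite. For $j\in A\setminus B$ we have $f_B(j)<f_A(j)$. At $n=t_j$ both parts of (5.3) apply, and the same argument gives
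$$D(S_n^B,S_n^A)\le CM_j^{-\gamma/8}\,W_2(S_n^A,S_n^B).$$
Hence $\limsup_n\varepsilon(S_n^A,S_n^B)=1$. ∎

## 6. Applications

### Ranking games by summary statistics

Under the assumptions of Theorem 3.4, strict dominance always raises the mean. One might hope that for general bounded steps the mean could be supplemented by further statistics, to be consulted one after another. This is impossible.

**Corollary 6.1.** *Let $\mathcal F$ be the set of mean-zero laws on $[-1,1]$, ordered by $\le_{\text{d-ast}}$ between the corresponding walks.*

*(a) Every partial order of cardinality at most $\aleph_1$ embeds in $\mathcal F$.*

*(b) There are no functions $u_1,u_2,\ldots:\mathcal F\to\mathbb R$ such that $(u_i(\mu))_i$ is strictly smaller than $(u_i(\nu))_i$ in lexicographic order whenever $\mu$ is strictly below $\nu$.*

*Proof.* By Theorem 5.1, $\mathcal P(\mathbb N)/\mathrm{fin}$ embeds in $\mathcal F$. Parovičenko (1963) proved that every Boolean algebra of cardinality at most $\aleph_1$ embeds in $\mathcal P(\mathbb N)/\mathrm{fin}$. A partial order embeds in the Boolean algebra generated by its principal lower sets. This gives (a).

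For (b), take a strictly increasing chain in $\mathcal F$ of length $\omega_1$. Along it $u_1$ is nondecreasing, hence eventually constant. The same then holds for $u_2$, and so on. A countable set of countable ordinals is bounded in $\omega_1$. So all the $u_i$ are constant from some point on, which is a contradiction. ∎

### Comparison with the normal approximation

Let $Y$ be nondegenerate, and let $X$ be normal with the same mean and variance. If $Y$ is not normal and has a finite exponential moment, Theorem 3.4 shows that neither walk dominates the other, whatever the arithmetic of $Y$.

If $Y$ satisfies Cramér's condition and has tail constants of index $\alpha\in(2,4)$, not both zero, Theorem 4.3 shows that $S_n\le_{\text{d-ast}}T_n$ exactly when $c_Y^-=0$. For a Pareto step with $\alpha\ge4$, the third central moment is positive, and the same theorem gives $\varepsilon_n\to\vartheta_3$. This proves Proposition 1.1.

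**Remark 6.2.** Theorem 3.4 covers every pair of games with finitely many rational payoffs, whereas the games in Theorem 5.1 have infinitely many. We have not decided whether two finitely supported non-lattice steps with equal means can be strictly ordered.

## 7. Appendix

*Proof of Lemma 2.3.* Put $x=Q_U(u)$ and $y=Q_V(u)$. For almost every $t$, the set of $u$ for which $t$ lies between $x$ and $y$ has measure $|F(t)-G(t)|$. Part (a) follows by integrating $(x-y)^2\le4\big|\int_x^y|t|\,dt\big|$.

For (b), let $|v|\le b$. By hypothesis, $y\le v$ implies $x\le v+d$, and $y>v$ implies $x>v-d$. If $-b<y\le b$, this gives $|x-y|\le d$, so $(x-y)^2\le d|x-y|$. Otherwise $x$ and $y$ both lie in $[b-d,\infty)$ or both lie in $(-\infty,d-b]$. Then $(x-y)^2\le2\big|\int_x^y|t|\,dt\big|$. Integrate over $u$. ∎

*Proof of Lemma 3.1.* Let $\pi_n=p_n$ on $[-\log n,\log n]$, and extend it continuously with slope one. The assertions about the Lipschitz constant and about $\pi_n(Z)-p_n(Z)$ are immediate.

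By the definition of the $P_j$ and Taylor's formula,
$$E_n(p_n(z))=\Phi(z)+O(n^{-(s-1)/2}\log^Cn)\quad\text{for }|z|\le\log n.$$
Beyond this range, the tails of both $E_n$ and $\Phi\circ\pi_n^{-1}$ are bounded by $Ce^{-x^2/4}$. Together with (3.1), this gives
$$\int|x|\,\big|P(S_n\le x\sqrt n)-\Phi(\pi_n^{-1}(x))\big|\,dx=o(n^{-(s-2)/2}).$$
Now apply Lemma 2.3(a). ∎

*Proof of Lemma 4.1.* We may assume that $n$ is large. Put $q=\lceil\alpha\rceil$ and $\rho=n^{1-\alpha/2}\log n$. Let $w=t+i\xi$ with $|t|\le\sqrt{(\log n)/n}$. Since $\int|y|^q\,d\nu\le Cn^{(q-\alpha)/2}\log n$, Taylor's formula gives
$$n|\mathcal M_\nu(w)-\mathcal M_\mu(w)|\le C\rho\sqrt n\,|w|\,(1+\sqrt n|w|)^{q-1}e^{\sqrt n|t|}. \tag{7.1}$$
In particular $\mathcal M_\nu(t)=\mathcal M_\mu(t)+o(1/n)$, while $\mathcal M_\mu(t)\le e^{Ct^2}$. By (2.4) and the common component $c_0\lambda$, both transforms satisfy
$$|\mathcal M(w)|^{n-1}\le C\exp\big(Cnt^2-cn\min(\xi^2,1)\big). \tag{7.2}$$
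This holds for all $\xi$ in the Cramér case, and for $|\xi|\le\pi$ in the lattice case.

Let $F,G$ be the cdfs of $\mu^{*n},\nu^{*n}$. In the Cramér case, first convolve both with the uniform law on $[-n^{-\alpha},n^{-\alpha}]$. This changes $W_2$ by at most $2n^{-\alpha}$. By (7.2), it makes the part $|\xi|>1$ of the integral in (2.3) exponentially small. In either case, (2.3), (7.1) and (7.2) give
$$|F(x)-G(x)|\le C\rho\exp(-t|x|+C_1nt^2),\qquad0\le t\le\sqrt{(\log n)/n}. \tag{7.3}$$
Taking $t=n^{-1/2}$ yields $\sup|F-G|\le C\rho$ and $W_1\le C\rho\sqrt n$.

Let $\sigma^2$ be the variance of $\mu$, and put
$$\beta=\min(1,\alpha-2)/10,\qquad d=n^{1/2-\beta},\qquad b=\sigma\sqrt{\beta n\log n}.$$
By the Berry–Esseen theorem, every interval of length $d$ inside $[-b-d,b+d]$ has $F$-mass at least $cn^{-3\beta/2}$. This is of larger order than $\rho$, so Lemma 2.3(b) applies.

Its first term is at most $C\rho n^{1-\beta}$. For its second term, use (7.3) with $t=\beta'\sqrt{(\log n)/n}$, where $\beta'>0$ is small. The result is at most $C\rho n^{1-\gamma'}$ for some $\gamma'>0$. Any $\gamma<\min(\beta,\gamma')$ will do. ∎

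*Proof of Lemma 5.2.* Let $Y_1,\dots,Y_r$ be the summands with law $\nu_L$. For $x\ge\sqrt r$,
$$E\Big(\sum_{i\le r}(Y_i-x)_+\Big)^2\le Crx^{2-\alpha}+C(rx^{1-\alpha})^2\le Crx^{2-\alpha}. \tag{7.4}$$

(a) We may assume $r\ge K^2$. The law $\nu$ of $\min(Y_1,\lfloor\sqrt r\rfloor)$ satisfies the assumptions of Lemma 4.1 with $n=r$ and $\lambda=\mu$, uniformly in $L$. Truncation only lowers the sum, so
$$D^2(\mu^{*r},\nu_L^{*r})\le W_2^2(\mu^{*r},\nu^{*r})\le Cr^{-a-\gamma}.$$
The bound for $W_2$ follows from this, (7.4) and the triangle inequality.

(b) If $x<\sqrt m$, use $EU_{m,r}^2\le Cm$. Otherwise let $U'$ be the sum with each $Y_i$ replaced by $\min(Y_i,x)$. Then $|EU'|\le C\sqrt m$, and Rosenthal's inequality gives
$$E|U'|^p\le C_p(m^{p/2}+rx^{p-\alpha}).$$
Combine $(|U'|-x)_+^2\le x^{2-p}|U'|^p$ with (7.4).

(c) The probability $q=P(Y_1\ge5x)$ is of exact order $x^{-\alpha}$, and $rq\le1/2$ if $C$ is large. By Chebyshev's inequality, each event $\{Y_i\ge5x,\ U_{m,r}-Y_i\ge-x\}$ has probability at least $q/2$. Any two of these events intersect with probability at most $q^2$. By Bonferroni's inequality their union has probability at least $rq/4$, and on it $U_{m,r}\ge4x$. ∎
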